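# Honest confidence sets for graphon estimation from a single network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphon estimation is a basic tool for link prediction and network modelling, and its minimax rates are well understood. Much less is known about how accurately the error of an estimate can be certified from the one observed network. We determine the optimal diameter of honest confidence sets for the edge probabilities of stochastic block models and Hölder graphons, in both dense and sparse networks. The bounds match up to constants outside a narrow boundary range. With $n$ nodes, edge probabilities at most $p$, and $k$ communities of at least three nodes, honesty costs a squared diameter of order $p(n\log k+k\sqrt{n\log k})$, even at an Erdős–Rényi graph. For dense graphons, a set that is honest over smoothness $\alpha<1$ can adapt to smoothness $\beta$ below the threshold $\min\{\alpha/(1-\alpha),\,3\alpha/(2+\alpha)\}$, and cannot adapt above it. This replaces the threshold $2\alpha$ of nonparametric regression. We also obtain the minimax separation for testing a block model against one with many more communities.

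## 1 Introduction

### 1.1 Literature review

Graphon estimation seeks the edge probabilities of a network whose nodes have unobserved labels or positions. Gao, Lu and Zhou (2015) found the minimax rates for dense block models and Hölder graphons. Gao et al. (2016) and Klopp, Tsybakov and Verzelen (2017) treated sparse networks. Penalized least squares attains these rates without knowing the number of communities or the smoothness. However, an adaptive estimator does not tell its user how large its error is.

That task belongs to the theory of honest confidence sets (Li, 1989; Baraud, 2004). In nonparametric regression, an $L_2$ ball with coverage over smoothness $\alpha$ can adapt to smoothness $\beta$ when $\beta\le2\alpha$, and in general no further (Cai and Low, 2006; Robins and van der Vaart, 2006). The same threshold governs binary regression with observed covariates (Aronow and Lopatto, 2026).

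Two studies of matrix models are closest to ours. Belitser and Nurushev (2018) constructed adaptive balls for biclustering structures, using a replicate of the data or knowledge of the noise law. Carpentier et al. (2018) showed that, without replicates or a known variance, confidence sets in matrix completion cannot adapt from rank $k$ to rank $o(\sqrt k)$. A single network has neither replicates nor known variances. Block models are also much smaller than low-rank classes, so neither result settles the question for networks.

Related tests include the goodness-of-fit test of Lei (2016) and the signed-polygon tests of Jin, Ke and Luo (2021). Banks et al. (2016) located, up to constants, the detection threshold of the symmetric block model with fixed $k$ and bounded degree. It corresponds to our term $pn\log k$. Our second term has an analogue in Gaussian clustering (Banks et al., 2018). To our knowledge, the optimal diameter of honest sets was unknown for both block models and Hölder graphons.

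### 1.2 A perspective from residual locations

A confidence ball is usually calibrated by subtracting the noise level from the residual sum of squares. For binary data the noise level depends on the unknown edge probabilities, and the sizes of the residuals do not separate estimation error from noise.

The locations of the residuals do separate them. Entries in the same block have a common mean and independent errors, so products of distinct entries measure signal alone. Since the blocks are unknown, we maximize over all labelings. We show that the cost of this search is the unavoidable cost of honesty.

### 1.3 Our contributions and paper organization

We make three contributions. First, we construct a confidence ball whose radius satisfies an oracle inequality at every sparsity level. Second, we prove matching lower bounds, including the logarithmic factors, and thereby determine when adaptation is possible. Third, we derive optimal rates for goodness-of-fit testing and for estimating the squared norm of the edge probabilities.

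Section 2 gives the setting and an example. Section 3 describes the method, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Preliminary and motivation

### 2.1 Settings for graphon estimation and notations

Let $E$ be the set of unordered pairs from $[n]=\{1,\dots,n\}$. On $\mathbb R^E$ we use the Euclidean norm $\|\cdot\|$, its inner product, and the associated distance and diameter. Matrix norms are written $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$, and TV denotes total variation distance.

We observe $A\in\{0,1\}^E$ with mean $\theta\in[0,p]^E$ and law $\mathbb P_\theta$. Put $W=A-\theta$. Let $\theta^0$ be the constant vector with entries $q=p/2$.

A labeling $z\in[k]^n$ divides the nodes into *classes*. It divides $E$ into at most $k^2$ nonempty *blocks*, according to the unordered pair $\{z_i,z_j\}$. Let $P_z$ be the projection that averages within each block. We consider three models.

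- The block model is $\Theta_k=\{\theta\in[0,p]^E: P_z\theta=\theta\text{ for some }z\in[k]^n\}$.
- Its subset $\Theta_k^*$ requires every nonempty class of $z$ to have at least three nodes.
- The graphon model $\mathcal H_\alpha$ consists of all $\theta_{ij}=pf(x_i,x_j)$. Here $x_i\in[0,1]$ are arbitrary, and $f:[0,1]^2\to[0,1]$ is symmetric with $\alpha$-Hölder norm at most a fixed $L\ge1$.

For $\alpha=1$ the Hölder condition is the Lipschitz condition. We write $\bar\alpha=\min\{\alpha,1\}$.

**Definition 2.1.** A set $\mathcal C(A)$ is *honest* over $\Theta$ if $\mathbb P_\theta(\theta\in\mathcal C)\ge1-\delta$ for all $\theta\in\Theta$. Let $\Delta(\Theta,\Theta')$ be the infimum of all $r$ for which some honest set over $\Theta$ satisfies
$$\mathbb P_\theta(\operatorname{diam}^2\mathcal C\le r)\ge1-\delta\qquad\text{for all }\theta\in\Theta'.$$
*Adaptation* to $\Theta'$ is possible if $\Delta(\Theta,\Theta')$ has the order of the minimax squared estimation error on $\Theta'$.

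By the works cited above, that error has order $\min\{p(k^2+n\log k),p^2n^2\}$ on $\Theta_k$ for $k\ge2$. For $p=1$, it has order $n^2(n^{-2\beta/(\beta+1)}+n^{-1}\log n)$ on $\mathcal H_\beta$.

### 2.2 A motivating example: replicated networks

Define $F=\|\theta\|^2+2\langle\theta,W\rangle$. Every candidate $\eta$ satisfies
$$\|\eta\|^2-2\langle A,\eta\rangle+F=\|\eta-\theta\|^2-2\langle W,\eta-\theta\rangle. \tag{1}$$
The last term is controlled by the complexity of $\eta$. Certifying the error therefore reduces to estimating $F$.

If an independent copy $A'$ were available, $\langle A,A'\rangle$ would estimate $F$ within $O(pn)$, and adaptation would cost nothing. With one network, the analogous statistic $\|A\|^2$ only counts edges. Moreover, if the entries of $\theta$ are drawn independently and uniformly from $\{q(1\pm\varepsilon)\}$, then $A$ has exactly the law $\mathbb P_{\theta^0}$. Any useful estimate of $F$ must therefore exploit the structure of the model.

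## 3 Methodology and algorithm

### 3.1 Proposed method

Put
$$\omega_k=1+\frac{k}{\sqrt{n\log(2k)}},\qquad \psi_k=\omega_k\,n\log(2k)=n\log(2k)+k\sqrt{n\log(2k)}.$$
For a block $B$, let $N_B=|B|$ and $S_B=\sum_{e\in B}A_e$. Define
$$U_B=\frac{S_B(S_B-1)}{N_B-1},\qquad \tau_B=8p^2N_B+p\omega_k,$$
with $U_B=0$ if $N_B=1$. When $N_B\ge2$ and $\theta$ is constant on $B$, $U_B$ is the usual unbiased U-statistic for $\sum_{e\in B}\theta_e^2$. Our estimator of $F$ is
$$\widehat F_k=\max_{z\in[k]^n}T_z,\qquad T_z=\sum_{B\text{ block of }z}\min\{U_B,\tau_B\}.$$
The cap $\tau_B$ prevents the search from exploiting small, accidentally dense blocks in a sparse graph.

To describe the bias, let $(Q_zv)_e$ be the average of $v$ over the other pairs in the block of $e$, or zero if there are none. Set
$$R_z=I-Q_z,\qquad b_z(\theta)=\langle\theta,R_z\theta\rangle,\qquad b_k(\theta)=\min_{z\in[k]^n}b_z(\theta).$$
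On a block of size $N\ge2$, $R_z$ equals $\frac N{N-1}(I-P_z)$. On a block of size one it is the identity. Hence $0\preceq R_z\preceq2I$, and
$$\|\theta-P_z\theta\|^2\le b_z(\theta)\le2\|\theta-P_z\theta\|^2+p^2\,\#\{B:N_B=1\}. \tag{2}$$

### 3.2 The confidence ball

The center is a penalized least squares estimator, as in Gao et al. (2016). The radius follows the risk estimation principle of Robins and van der Vaart (2006). The constants $C_1$ and $C_2$ are those of Lemmas 4.1 and 4.2.

> **Algorithm 1.** *Input:* $A$, $p$, an integer $k$ and a bias bound $b\ge0$.
>
> 1. Compute $\widehat F_k$.
> 2. Minimize $\|\eta\|^2-2\langle A,\eta\rangle+C_2p(j^2+n\log j)$ over $j\in[n]$ and $\eta\in\Theta_j$. Let $\widehat\theta$ be a minimizer and $\widehat M$ the minimum.
> 3. Set $\widehat r=2\big(\widehat M+\widehat F_k+C_1(b+p\psi_k)\big)_+$.
>
> *Output:* $\mathcal C=\{\eta\in[0,p]^E:\|\eta-\widehat\theta\|^2\le\widehat r\}$.

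## 4 Theoretical results

The following assumptions apply throughout.

**Assumption 1.** The entries of $A$ are independent, and the bound $p\in(0,1]$ is known. It may depend on $n$.

**Assumption 2.** The level $\delta\in(0,1/10]$ is fixed, and $n$ exceeds a sufficiently large constant.

All constants, including those in $\lesssim$ and $\asymp$, depend only on $\delta$. In statements about graphons they may also depend on $\alpha$, $\beta$ and $L$.

### 4.1 Statistical properties of the confidence ball

The first lemma controls $\widehat F_k$, and the second controls the last term of (1). Neither requires any structure on $\theta$.

**Lemma 4.1.** For every $\theta\in[0,p]^E$ and $k\in[n]$, with probability at least $1-\delta/2$,
$$-C_1\big(b_k(\theta)+p\psi_k\big)\le\widehat F_k-F\le-\tfrac12b_k(\theta)+C_1p\psi_k.$$

**Lemma 4.2.** For every $\theta\in[0,p]^E$, with probability at least $1-\delta/2$, all $j\in[n]$ and $\eta\in\Theta_j$ satisfy
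$$2|\langle W,\eta-\theta\rangle|\le\tfrac12\|\eta-\theta\|^2+C_2p(j^2+n\log j).$$

**Theorem 4.1.** For every $\theta\in[0,p]^E$, with probability at least $1-\delta$,
$$\widehat r\lesssim\min_{j\in[n]}\big\{\operatorname{dist}^2(\theta,\Theta_j)+p(j^2+n\log j)\big\}+b+p\psi_k.$$
If $b_k(\theta)\le b$, then $\theta\in\mathcal C$ on the same event.

### 4.2 Optimal diameter for block models

The term $p\psi_k$ is necessary, because a block model of that squared distance from $\theta^0$ can be undetectable. Write $\mathbb P_\pi$ for the law of $A$ when $\theta$ is drawn from a prior $\pi$.

**Lemma 4.3.** There is an absolute constant $c>0$ with the following property. Let $2\le k\le n/\log^3n$, $0<\varepsilon\le1/2$ and $\varepsilon^2pn^2\le c\psi_k$. Then some prior $\pi$ on $\Theta_k^*$, symmetric about $\theta^0$, satisfies $\mathrm{TV}(\mathbb P_\pi,\mathbb P_{\theta^0})\le1/10$. Every $\theta$ in its support satisfies
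$$\|\theta-\theta^0\|_\infty\le\varepsilon q,\qquad\|\theta-\theta^0\|^2\ge c\varepsilon^2p^2n^2,$$
and also $\operatorname{dist}^2(\theta,\Theta_{k_0})\ge c\varepsilon^2p^2n^2$ whenever $1\le k_0\le ck$.

**Theorem 4.2.** For $2\le k\le n/\log^3n$ and $1\le k_0\le k$,
$$\Delta(\Theta_k^*,\Theta_{k_0}^*)\asymp\min\{p(k_0^2+\psi_k),\ p^2n^2\},$$
$$\Delta(\Theta_k,\Theta_{k_0})\asymp\min\{p(k_0^2+\psi_k)+p^2k^2,\ p^2n^2\}.$$
In each case one ball attains the bound for all $k_0$. The rates for $k_0=1$ also hold with the submodel $\{\theta^0\}$.

**Remark 4.1.** For $p=1$, the second rate is $k^2+n\log k$ for every $k_0$. Thus no honest set over the unrestricted dense block model improves on the worst-case rate.

Excluding classes of one or two nodes changes this. For $k_0\ge2$ and rates below the trivial order $p^2n^2$, the estimation rate is then attained exactly when $\psi_k\lesssim k_0^2+n\log k_0$. For $k\le\sqrt n$ this means $\log k\lesssim\log k_0$. For $k_0\ge\sqrt{n\log n}$ it means $k\lesssim k_0^2/\sqrt{n\log n}$.

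### 4.3 Optimal diameter for Hölder graphons

The next lemma transfers both bounds from block models to graphons.

**Lemma 4.4.** Let $k\in[n]$.

(a) Every $\theta\in\mathcal H_\alpha$ satisfies $\operatorname{dist}^2(\theta,\Theta_k)\le b_k(\theta)\lesssim p^2(n^2k^{-2\bar\alpha}+n)$.

(b) For a small constant $c>0$, every $\theta\in\Theta_k$ with $\|\theta-\theta^0\|_\infty\le cpk^{-\alpha}$ belongs to $\mathcal H_\alpha$.

Define $k_*=(p^2n^3/\log n)^{1/(4\bar\alpha+2)}$ and
$$h_\alpha=\frac{\log(np)}{np}+\Big(\frac{\log n}{p^2n^3}\Big)^{\frac{\bar\alpha}{2\bar\alpha+1}}+n^{-2\bar\alpha},\qquad e_\beta=\frac{\log(np)}{np}+(pn^2)^{-\frac{\bar\beta}{\bar\beta+1}}.$$
The middle term of $h_\alpha$ equals $k_*^{-2\bar\alpha}$.

**Theorem 4.3.** Let $0<\alpha\le\beta$ and $np\ge2$. Then
$$\Delta(\mathcal H_\alpha,\mathcal H_\beta)\lesssim p^2n^2(h_\alpha+e_\beta),\qquad\Delta(\mathcal H_\alpha,\{\theta^0\})\lesssim p^2n^2h_\alpha.$$
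One ball, which does not depend on $\beta$, attains both bounds. The reverse inequalities hold unless $n/\log^3n<k_*<n$. In that range they hold up to a factor $\log^6n$.

**Corollary 4.1.** For $p=1$ and $\alpha<\beta$, adaptation from $\mathcal H_\alpha$ to $\mathcal H_\beta$ is described by the following table.

| Coverage class | Order of $h_\alpha$ | Adaptation is possible |
|---|---|---|
| $0<\alpha<1/4$ | $n^{-2\alpha}$ | if and only if $\beta\le\alpha/(1-\alpha)$ |
| $1/4<\alpha<1$ | $(n^{-3}\log n)^{\alpha/(2\alpha+1)}$ | if and only if $\beta<3\alpha/(2+\alpha)$ |
| $\alpha\ge1$ | $n^{-1}\log n$ | for every $\beta$ |

For $\alpha=1/4$, it is possible if $\beta<1/3$ and impossible if $\beta>1/3$.

For $\alpha>1/4$, the obstruction does not depend on an unfavorable choice of positions.

**Corollary 4.2.** Let $p=1$ and $\alpha>1/4$. The bound $\Delta(\mathcal H_\alpha,\{\theta^0\})\gtrsim n^2h_\alpha$ remains true if the $x_i$ are independent and uniform, and coverage is required for each $f$ only on average over the positions.

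### 4.4 Testing and functional estimation

**Theorem 4.4.**

(a) Let $k\le n/\log^3n$ and $1\le k_0\le ck$, with $c$ as in Lemma 4.3. Consider testing $\theta\in\Theta_{k_0}^*$ against $\theta\in\Theta_k^*$ with $\operatorname{dist}^2(\theta,\Theta_{k_0})\ge r$. The smallest $r$ for which both error probabilities can be at most $\delta$ has order $\min\{p\psi_k,p^2n^2\}$.

(b) Let $\Theta$ be $\Theta_k$, $\Theta_k^*$ or $\mathcal H_\alpha$, in a range where Theorem 4.2 or 4.3 is sharp. The smallest error with which $\|\theta\|^2$ can be estimated, with probability at least $1-\delta$ uniformly on $\Theta$, has order $\Delta(\Theta,\{\theta^0\})$.

**Remark 4.2.** The separation in (a) has no term $pk_0^2$. A lack of fit can therefore be detected at distances smaller than the error of estimating the null model.

## 5 Discussion

Honesty over $k$ communities costs $p\psi_k$, which is the price of estimating $\|\theta\|^2$ without knowing the labels. For Hölder graphons with $\alpha<1$, this leaves an adaptation range that is nonempty but shorter than in regression.

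Our bounds can differ by logarithmic factors when the effective number of classes lies between $n/\log^3n$ and $n$. For dense graphons this leaves only the pair $(\alpha,\beta)=(1/4,1/3)$ undecided. The term $n^{-2\alpha}$ uses deterministic positions, and the rate for uniform positions with $\alpha\le1/4$ remains open.

Algorithm 1 takes exponential time, as do the known minimax estimators. Luo and Gao (2024) give evidence that the minimax estimation rates themselves cannot in general be attained in polynomial time. The best diameter achievable efficiently is a separate question.

## Appendix A: Proofs for the confidence ball

Since $e^x\le1+x+x^2$ for $|x|\le1$ and $\operatorname{Var}W_e\le p$,
$$\mathbb E e^{\langle v,W\rangle}\le e^{p\|v\|^2}\qquad\text{if }\|v\|_\infty\le1. \tag{3}$$
For a block $B$, put $\mu=pN_B$, $D=\sum_{e\in B}W_e$ and $\Gamma_B=\min\{D^2/\mu,|D|\}$. Bernstein's inequality gives $\mathbb P(\Gamma_B\ge y)\le2e^{-3y/8}$, and hence
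$$\mathbb E e^{\Gamma_B/8}\le2. \tag{4}$$
If $\mu\ge1$, Rosenthal's inequality gives
$$\mathbb ED^8+\mathbb E\Big(\sum_{e\in B}W_e^2\Big)^4\lesssim\mu^4. \tag{5}$$

Define
$$\xi_B=\frac1{N_B-1}\sum_{e\ne f\in B}W_eW_f,\qquad\zeta_B=\xi_B-(U_B-\tau_B)_+.$$
The sum is over ordered pairs, and both variables are zero if $N_B=1$.

**Lemma A.1.** With $\lambda=1/(80p\omega_k)$,
$$\mathbb E\xi_B^2\le4p^2,\qquad\mathbb E(U_B-\tau_B)_+\lesssim p/\omega_k,\qquad\mathbb Ee^{\lambda\zeta_B}\le e^{C\lambda^2p^2}.$$

*Proof.* Assume $N_B\ge2$ and drop the subscript $B$. Independence gives $\mathbb E\xi=0$ and $\mathbb E\xi^2\le2Np^2/(N-1)\le4p^2$.

Since $U\le2S(S-1)/N$, the event $U>8p^2N$ forces $S>2\mu$. Using $(x-y)_+\le x^2/y$ for $y>0$, we get
$$(U-\tau)_+\le\frac{U^2\mathbf 1\{S>2\mu\}}{p\omega_k}.$$
The $j$th factorial moment of $S$ is at most $\mu^j$. If $\mu\le1$, it follows that
$$\mathbb ES^2(S-1)^2\le\mu^4+4\mu^3+2\mu^2\le7\mu^2.$$
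If $\mu>1$, then $S>2\mu$ implies $S\le2D$, and $\mathbb ED^4\lesssim\mu^2$ by (5). In both cases $\mathbb E[U^2\mathbf 1\{S>2\mu\}]\lesssim\mu^2/N^2=p^2$. This proves the second claim.

For the third claim, restrict all vectors to $B$. The entries of $Q_z$ are nonnegative, so
$$\xi-U=\langle\theta,Q_z\theta\rangle-2\langle Q_z\theta,A\rangle\le Np^2.$$
Therefore $\zeta\le\zeta':=\min\{\xi,\,9Np^2+p\omega_k\}$. We have $\mathbb E\zeta'\le0$ and $|\zeta'|\le|\xi|$. The inequality $e^x\le1+x+x^2e^{x_+}/2$ then gives
$$\mathbb Ee^{\lambda\zeta}\le1+\tfrac12\lambda^2\,\mathbb E\big[\xi^2e^{\lambda\zeta'_+}\big].$$
As $\xi\le2D^2/N$,
$$\lambda\zeta'_+\le\frac{1+\min\{2D^2/\mu,9\mu\}}{80}\le\frac{1+5\Gamma}{80}.$$
If $\mu\le1$, the exponent is at most $1/8$, and the bound on $\mathbb E\xi^2$ suffices. If $\mu>1$, then $|\xi|\le2(D^2+\sum_eW_e^2)/N$, so (5) gives $\mathbb E\xi^4\lesssim p^4$. Cauchy–Schwarz and (4) now give $\mathbb E[\xi^2e^{\lambda\zeta'_+}]\lesssim p^2$. ∎

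**Proof of Lemma 4.1.** Expanding $\sum_BU_B=\langle A,Q_zA\rangle$ yields
$$T_z-F=-b_z(\theta)-2\langle R_z\theta,W\rangle+\sum_B\zeta_B. \tag{6}$$
We have $\|R_z\theta\|_\infty\le p$ and $\|R_z\theta\|^2\le2b_z(\theta)$. By (3),
$$\mathbb E\exp\Big\{\frac{-2\langle R_z\theta,W\rangle-b_z(\theta)/2}{16p}\Big\}\le1.$$
For fixed $z$, the variables $\zeta_B$ are independent. Put $u=n\log k+\log(8/\delta)$. Markov's inequality, Lemma A.1 and a union bound show that, with probability at least $1-\delta/4$, every $z$ satisfies
$$T_z-F\le-\tfrac12b_z(\theta)+16pu+C\lambda p^2k^2+u/\lambda.$$
Since $k^2/\omega_k\le\psi_k$ and $\omega_ku\lesssim\psi_k$, this proves the upper bound.

For the lower bound, fix $z$ attaining $b_k(\theta)$. By (6) and Lemma A.1,
$$\mathbb E|T_z-F|\le b_k(\theta)+2\sqrt{2pb_k(\theta)}+2pk+Cpk^2/\omega_k\lesssim b_k(\theta)+p\psi_k.$$
Apply Markov's inequality at level $\delta/4$ and use $\widehat F_k\ge T_z$. ∎

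**Proof of Lemma 4.2.** Fix $j$ and $z\in[j]^n$, and put $v=\theta-P_z\theta$. If $\eta\in[0,p]^E$ is constant on the blocks of $z$, then $\eta-\theta=w-v$, where $w=\eta-P_z\theta$. The vector $w$ is constant on blocks, orthogonal to $v$, and bounded by $p$. Maximizing block by block gives
$$2|\langle W,w\rangle|-\tfrac12\|w\|^2\le2p\sum_B\Gamma_B.$$
By (4) and (3),
$$\mathbb Ee^{\sum_B\Gamma_B/8}\le2^{j^2},\qquad\mathbb E\exp\Big\{\frac{\pm2\langle W,v\rangle-\|v\|^2/2}{8p}\Big\}\le1.$$
Apply Markov's inequality to these three variables, each with failure probability $j^{-n}e^{-j}\delta/6$. The resulting deviations are $O(p(j^2+n\log j))$. The failure probabilities sum to at most $\delta/2$ over all $j$ and $z$. ∎

**Proof of Theorem 4.1.** Work on the events of both lemmas. By (1), for every $j$ and $\eta\in\Theta_j$,
$$\tfrac12\|\widehat\theta-\theta\|^2\le\widehat M+F\le\tfrac32\|\eta-\theta\|^2+2C_2p(j^2+n\log j).$$
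The left inequality and the lower bound in Lemma 4.1 give coverage. The right inequality and the upper bound in Lemma 4.1 give the bound on $\widehat r$. ∎

## Appendix B: Proof of Lemma 4.3

We use the second moment method with an overlap matrix, as in Banks et al. (2016). Here the number of classes grows with $n$, and the leading term of the exponent must be cancelled exactly.

Consider an $m\times m$ array. Give each row $i$ and column $j$ independent uniform labels $z_i,w_j\in[K]$ and independent uniform signs $\sigma_i,\tilde\sigma_j$. Given these and a matrix $H\in\{\pm1\}^{K\times K}$, draw independent Bernoulli entries with means
$$q(1+\varepsilon\sigma_i\tilde\sigma_jH_{z_iw_j}). \tag{7}$$

**Lemma B.1.** There is an absolute $c>0$ with the following property. Let $m$ be sufficiently large, $K\le m/\log^3m$ and $0<\varepsilon\le1/2$. The law of the array is within total variation $1/20$ of independent Bernoulli$(q)$ entries in each of these cases.

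(i) $H$ is a fixed Hadamard matrix, and $2\varepsilon^2p\le c\log(2K)/m$.

(ii) $H$ has independent uniform entries, $K^2\ge m\log m$, and $2\varepsilon^2p\le cK\sqrt{\log K}/m^{3/2}$.

*Proof.* Put $d=m/K$, so that $d\ge\log^3m$. All $o(1)$ terms below are uniform in the parameters as $m\to\infty$.

**Step 1: the second moment.** Call a labeling *balanced* if every label is used at most $2d$ times. A uniform labeling is balanced with probability at least $1-Ke^{-d/3}=1-o(1)$. Conditioning on both labelings being balanced therefore changes the law by $o(1)$ in total variation.

Take an independent copy of the latent variables, marked by primes. Put $s_i=\sigma_i\sigma_i'$ and $\tilde s_j=\tilde\sigma_j\tilde\sigma_j'$. Let $t=\varepsilon^2q/(1-q)$ and $g=\operatorname{artanh}t$, so that $g\le2\varepsilon^2p$. Under the null law, the inner product of the two likelihood ratios is
$$\Xi=\prod_{i,j}\big(1+ts_i\tilde s_jH_{z_iw_j}H'_{z_i'w_j'}\big)=(\cosh g)^{-m^2}\exp\Big\{g\sum_{i,j}s_i\tilde s_jH_{z_iw_j}H'_{z_i'w_j'}\Big\}.$$
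Write $\bar{\mathbb E}$ for expectation multiplied by the indicator that the labelings involved are balanced. The conditioned law has $1+\chi^2=(1+o(1))\bar{\mathbb E}\,\Xi$, and $\mathrm{TV}\le\sqrt{\chi^2}/2$. It suffices to prove, for all small $c$, that
$$\bar{\mathbb E}\,\Xi\le e^{Cc^2}+o(1). \tag{8}$$

**Step 2: the overlap matrix.** Define
$$O_{aa'}=\sum_is_i\mathbf 1\{z_i=a,\ z_i'=a'\},\qquad X=\|O\|_F^2-m.$$
We claim that, for an absolute constant $c_0>0$,
$$\bar{\mathbb E}e^{\nu X/d}\le e^{C\nu^2}\qquad\text{for }|\nu|\le c_0, \tag{9}$$
$$\bar{\mathbb E}e^{X\log K/(8d)}\le e^{m/\sqrt K}, \tag{10}$$
$$\bar{\mathbb E}e^{\|O\|_{\rm op}^2/(8d)}\le3K. \tag{11}$$

Let $m_{aa'}$ count the rows with labels $(a,a')$, and put $Z=\sum_{a,a'}m_{aa'}(m_{aa'}-1)$. Then $X\le Z$. Also $Z=2\sum_iJ_i$, where $J_i$ counts the earlier rows with the same pair of labels as row $i$.

Fix a balanced $z$ and reveal $z_1',z_2',\dots$ in order. Then $0\le J_i\le2d$, and the conditional mean of $J_i$ is at most $2d/K$. By convexity, the conditional mean of $e^{yJ_i/(2d)}$ is at most $1+(e^y-1)/K$ for $y\ge0$. Hence
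$$\bar{\mathbb E}e^{yZ/(4d)}\le\exp\{d(e^y-1)\}. \tag{12}$$
Taking $y=\frac12\log K$ proves (10).

Given the labels, the entries of $O$ are independent sums of signs. The centered variable $O_{aa'}^2-m_{aa'}$ has subexponential norm $O(m_{aa'})$, and it vanishes if $m_{aa'}\le1$. Since $m_{aa'}\le2d$, the conditional mean of $e^{\nu X/d}$ is at most $e^{C\nu^2Z/d^2}$ for small $|\nu|$. Applying (12) with $y=4C\nu^2/d\le1$ proves (9).

For fixed $K\times K$ matrices $G_i$ and independent signs $s_i$, Theorem 1.5 of Tropp (2012) states that
$$\mathbb P\Big(\Big\|\sum_is_iG_i\Big\|_{\rm op}\ge x\Big)\le2Ke^{-x^2/(2v)},\qquad v=\max\Big\{\Big\|\sum_iG_iG_i^\top\Big\|_{\rm op},\Big\|\sum_iG_i^\top G_i\Big\|_{\rm op}\Big\}.$$
For $O$ with balanced labels, $v\le2d$. Integrating this tail proves (11).

**Step 3: case (i).** Here $H'=H$. Put $\kappa=gm\le c\log(2K)$ and $M=H^\top OH$. Each entry of $M$ is a sum of $m$ independent signs, and $\|M\|_F^2=K^2(m+X)$. Since $\Xi\ge0$, we may drop the balance condition on the columns. They are then independent, so
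$$\bar{\mathbb E}\,\Xi\le\bar{\mathbb E}\,\Phi^m,\qquad\Phi=(\cosh g)^{-m}K^{-2}\sum_{a,a'}\cosh(gM_{aa'}).$$

Let $\mathcal G$ be the event that $\max|M_{aa'}|\le m^{2/3}$. Use $\cosh x\le1+x^2/2+x^4$ for $|x|\le1$, and $\log\cosh g\ge g^2/2-g^4/12$. On $\mathcal G$,
$$m\log\Phi\le\frac{mg^2X}{2}+\kappa^4m^{-1/3}+\frac{m^2g^4}{12}=\frac{\kappa^2}{2K}\cdot\frac Xd+o(1).$$
Since $\kappa^2/(2K)\le c^2$, (9) bounds the contribution of $\mathcal G$ by $e^{Cc^4}+o(1)$.

Outside $\mathcal G$, use $\cosh x\le1+x^2e^\kappa/2$ for $|x|\le\kappa$. This gives
$$\Phi^{2m}\le\exp\{\kappa^2e^\kappa(1+X/m)\}.$$
For $c\le1/8$ we have $\kappa^2e^\kappa\le Cc^2K^{1/4}$. For small $c$, (9) then gives $\bar{\mathbb E}\Phi^{2m}\le2e^{m^{1/4}}$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2K^2e^{-m^{1/3}/2}$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $o(1)$. This proves (8).

**Step 4: case (ii).** The hypotheses give
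$$g^2\le\frac{c^2\log K}{md^2},\qquad gd^2\le c,\qquad d\ge\log^3K. \tag{13}$$
Let $\tilde O$ be the overlap matrix of the columns. The sum in the exponent of $\Xi$ is a bilinear form in $H$ and $H'$ with matrix $T=O\otimes\tilde O$.

For balanced labels, the absolute row and column sums of $O$ are at most $2d$. Thus $\|O\|_{\rm op}\le2d$ and $g\|T\|_{\rm op}\le4c$. Since $\cosh x\le e^{x^2/2}$, replacing first $H$ and then $H'$ by standard Gaussian matrices can only increase the exponential moment. Therefore
$$\mathbb E_{H,H'}\Xi\le(\cosh g)^{-m^2}\det(I-g^2TT^\top)^{-1/2}.$$
Put $Y=\operatorname{tr}[(O^\top O)^2]$, and define $\tilde X,\tilde Y$ from $\tilde O$. Using $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$, we obtain
$$\log\mathbb E_{H,H'}\Xi\le\frac{g^2}2\big\{(m+X)(m+\tilde X)-m^2\big\}+\frac{g^4}2Y\tilde Y+\frac{m^2g^4}{12}.$$
The last term is $o(1)$. The remaining terms are at most $V+\tilde V$, where
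$$V=\frac{g^2mX}2+\frac{g^2X^2}4+\frac{g^4Y^2}4$$
and $\tilde V$ is its independent column version.

We have $Y\le\|O\|_{\rm op}^2(m+X)$. Combining this with $\|O\|_{\rm op}\le2d$ and (13) gives $V\le V_1+V_2+V_3$, where
$$V_1=\frac{g^2mX}2,\qquad V_2=g^2X^2,\qquad V_3=\frac{2c^4\|O\|_{\rm op}^2}{d\log K}.$$
By Hölder's inequality, it suffices to bound each $\bar{\mathbb E}e^{3V_l}$ by $e^{Cc^2}+o(1)$.

Since $g^2md=o(1)$, (9) gives $\bar{\mathbb E}e^{3V_1}\le1+o(1)$. Jensen's inequality and (11) give
$$\bar{\mathbb E}e^{3V_3}\le(3K)^{48c^4/\log K}\le e^{96c^4}.$$

For $V_2$, put $u=X/d$. Then $-K\le u\le2m$ and $3V_2\le3c^2u^2\log K/m$. There are two cases.

- If $u\le m/\log K$, then $|u|\le m/\log K$, so $3V_2\le3c^2|u|$. By (9), $\bar{\mathbb E}e^{c_0|u|}\le C$. Jensen's inequality bounds this contribution by $e^{Cc^2}$.
- If $u>m/\log K$, then for small $c$ we have $3V_2\le u\log K/16\le u\log K/8-m/16$. By (10), this contribution is at most $e^{m/\sqrt K-m/16}=o(1)$.

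This proves (8). ∎

**Proof of Lemma 4.3.** Suppose first that $k\ge5$. Put $m=\lfloor n/3\rfloor$, and let $K$ be the largest power of two not exceeding $(k-1)/4$. Then $k/10\le K\le m/\log^3m$, and a Hadamard matrix of order $K$ exists.

Use $m$ nodes as rows and $m$ other nodes as columns. Define $\theta$ by (7) on the row–column pairs, and set $\theta_e=q$ elsewhere. This uses at most $4K+1\le k$ classes.

If $K^2<m\log m$, then $\psi_k\lesssim m\log(2K)$, and we use case (i) of Lemma B.1. Otherwise $\psi_k\lesssim K\sqrt{m\log K}$, and we use case (ii).

Condition on the event that, on each side, every pair of label and sign occurs between $3$ and $d$ times, and that $\|H\|_{\rm op}\le3\sqrt K$. This event has probability $1-o(1)$, by Chernoff's bound and the standard norm bound for random sign matrices. It is invariant under reversing all row signs. The resulting prior is therefore symmetric about $\theta^0$, supported on $\Theta_k^*$, and has total variation at most $1/10$.

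The row–column submatrix of $\theta-\theta^0$ has squared Frobenius norm $q^2\varepsilon^2m^2$. Its operator norm is at most $q\varepsilon\cdot2d\cdot3\sqrt K$. For $\eta\in\Theta_{k_0}$, the corresponding submatrix of $\eta-\theta^0$ has rank at most $k_0$. The Eckart–Young theorem gives
$$\|\theta-\eta\|^2\ge q^2\varepsilon^2m^2(1-36k_0/K).$$
This proves both distance bounds.

For $2\le k\le4$, take $\theta_{ij}=q(1+\varepsilon\sigma_0\sigma_i\sigma_j)$ with independent uniform signs. With $t$ and $s_i$ as in Step 1,
$$1+\chi^2\le e^{tn/2}\,\mathbb Ee^{t(\sum_{i=1}^ns_i)^2/2}\le e^{tn/2}(1-tn)^{-1/2}.$$
This is close to one, since $tn=O(c)$. Conditioning on both classes having at least three nodes costs $o(1)$. The assertion about $k_0$ is vacuous for $c<1/4$. ∎

## Appendix C: Proofs of the minimax results

We use three standard devices.

**Testing bound.** Let $\theta^0\in\Theta\cap\Theta'$. Suppose a prior $\pi$ on $\Theta$ has $\mathrm{TV}(\mathbb P_\pi,\mathbb P_{\theta^0})\le1/10$, and $\|\theta-\theta^0\|^2\ge r_1$ with prior probability at least $9/10$. Then
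$$\Delta(\Theta,\Theta')\ge r_1. \tag{14}$$
Indeed, suppose Definition 2.1 holds for some $r<r_1$. The event $\{\theta^0\in\mathcal C,\ \operatorname{diam}^2\mathcal C\le r\}$ then has probability at least $1-2\delta$ under $\mathbb P_{\theta^0}$. By honesty it has probability at most $\delta+1/10$ under $\mathbb P_\pi$, a contradiction.

**Singleton prior.** For $3\le k\le n$, choose $k-1$ nodes. On pairs of these nodes, draw $\theta_e$ independently and uniformly from $\{q(1\pm\varepsilon)\}$. Set $\theta_e=q$ elsewhere. This prior is symmetric about $\theta^0$, is supported on $\Theta_k$, and satisfies
$$\mathbb P_\pi=\mathbb P_{\theta^0},\qquad\|\theta-\theta^0\|^2\asymp\varepsilon^2p^2k^2. \tag{15}$$

**Hypercube bound.** For $2\le j\le n$, fix $j$ classes of sizes as equal as possible. Give each between-class block one of the values $q(1\pm\varepsilon)$, and give the other blocks the value $q$. Suppose that $\varepsilon\le1/2$, that $\varepsilon^2pn^2\le cj^2$ for a small $c$, and that this hypercube lies in $\Theta\cap\Theta'$. Then
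$$\Delta(\Theta,\Theta')\gtrsim\varepsilon^2p^2n^2. \tag{16}$$
To see this, note that neighboring vertices have Kullback–Leibler divergence $O(\varepsilon^2pn^2/j^2)$, and hence total variation at most $1/10$. By Assouad's lemma, every estimator gets an expected fraction of at least $0.45$ of the signs wrong at some vertex.

Now estimate $\theta$ by any vertex contained in $\mathcal C$, or arbitrarily if there is none. If Definition 2.1 holds with $r$, the squared error is at most $r$ with probability at least $1-2\delta$. When $r$ is a small enough multiple of $\varepsilon^2p^2n^2$, the expected fraction of wrong signs is at most $1/5+2\delta\le0.4$. This is a contradiction.

**Proof of Theorem 4.2.** By (2), $b_k(\theta)=0$ on $\Theta_k^*$ and $b_k(\theta)\le p^2k^2$ on $\Theta_k$. Apply Theorem 4.1 with these values of $b$ and with $j=k_0$. Since also $\operatorname{diam}^2\mathcal C\le p^2n^2$, the upper bounds follow.

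Lemma 4.3 and (14), with $\varepsilon^2=\min\{1/4,c\psi_k/(pn^2)\}$, give the lower bound $\min\{p\psi_k,p^2n^2\}$. For $k_0\ge2$, (16) with $j=k_0$ gives $\min\{pk_0^2,p^2n^2\}$. That hypercube lies in $\Theta_{k_0}^*$ because $k_0\le n/3$. For $\Theta_k$ with $k\ge3$, (15) with $\varepsilon=1/2$ gives $p^2k^2$. In the omitted cases $k_0=1$ and $k=2$, the corresponding terms are $O(p\psi_k)$. The largest of these bounds has the claimed order. ∎

**Proof of Lemma 4.4.** (a) Sort the nodes by position and cut them into consecutive groups of three to five nodes. The widths $v_l$ of the groups sum to at most one. Divide $[0,1]$ into $k$ equal intervals, and label each group by the interval containing its leftmost point.

Every nonempty class then has at least three nodes. A node in group $l$ lies within $1/k+v_l$ of the midpoint of its assigned interval. Comparing $f$ with its values at these midpoints gives
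$$\|\theta-P_z\theta\|^2\lesssim p^2n\Big(nk^{-2\bar\alpha}+\sum_lv_l^{2\bar\alpha}\Big).$$
The last sum is at most $\max\{1,n^{1-2\bar\alpha}\}\le1+nk^{-2\bar\alpha}$. Now apply (2).

(b) Write $\theta_{ij}=p(1/2+\gamma_{z_iz_j})$ with $\gamma$ symmetric and $|\gamma_{aa'}|\le ck^{-\alpha}$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$. Set $x_i=(z_i-1/2)/k$ and
$$f(x,y)=\tfrac12+\sum_{a,a'}\gamma_{aa'}\,\varphi(kx-a+\tfrac12)\,\varphi(ky-a'+\tfrac12).$$
The summands have disjoint supports, so $f-1/2$ has Hölder norm $O(c)$. For small $c$, $f$ is admissible and $\theta_{ij}=pf(x_i,x_j)$. ∎

**Proof of Theorem 4.3.** *Upper bounds.* Take
$$k=\big\lceil\min\{(np)^{1/(2\bar\alpha)},\,k_*,\,n\}\big\rceil,$$
and let $b$ be the bound in Lemma 4.4(a). Then
$$\frac{b+p\psi_k}{p^2n^2}\lesssim k^{-2\bar\alpha}+\frac{\log(2k)}{np}+\frac{k\sqrt{\log n}}{pn^{3/2}}\lesssim h_\alpha.$$
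For $\theta^0$, take $j=1$ in Theorem 4.1. For $\theta\in\mathcal H_\beta$, take
$$j=\big\lceil\min\{(np)^{1/(2\bar\beta)},\,(pn^2)^{1/(2\bar\beta+2)}\}\big\rceil.$$
Lemma 4.4(a) then bounds the minimum in Theorem 4.1 by a multiple of $p^2n^2e_\beta$.

*Lower bounds.* We obtain each term separately, with $c$ a small constant. Lemma 4.4(b) places each construction in the required graphon models.

1. For $\log(np)/(np)$, use Lemma 4.3 and (14) with $k=\lceil(np)^{\min\{1/4,\,1/(4\alpha)\}}\rceil$ and $\varepsilon^2=c\log(np)/(np)$. The amplitude is admissible because $k^{-2\alpha}\gtrsim(np)^{-1/2}$.
2. For $k_*^{-2\alpha}$, with $\alpha\le1$ and $k_*\le n/\log^3n$, use Lemma 4.3 and (14) with $k=\lfloor k_*\rfloor$ and $\varepsilon=ck^{-\alpha}$. Here $\log k\asymp\log n$, so $\psi_k/(pn^2)\gtrsim k^{-2\alpha}$.
3. For $n^{-2\alpha}$, with $\alpha\le1$, use (14) and (15) with $k=n$ and $\varepsilon=cn^{-\alpha}$.
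4. For $(pn^2)^{-\beta/(\beta+1)}$, with $\beta\le1$, use (16) with $j=\lceil(pn^2)^{1/(2\beta+2)}\rceil$ and $\varepsilon=cj^{-\beta}$.

The first three bounds hold for the submodel $\{\theta^0\}$. If $k_*\ge n$, the third term dominates the second. If $n/\log^3n<k_*<n$, it does so up to a factor $\log^6n$.

It remains to consider smoothness above one. For $\alpha>1$, the last two terms of $h_\alpha$ are $(p\log n)^{1/3}/(np)$ and $n^{-2}$. Both are dominated by the first, since $p\log n\le\log(np)+1$. For $\beta>1$, we have $(pn^2)^{-1/2}\le1/(np)$. ∎

**Proof of Corollary 4.1.** For $p=1$, the exceptional range of $k_*$ occurs only at $\alpha=1/4$. Otherwise, adaptation is equivalent to $h_\alpha\lesssim e_\beta$.

For $\alpha<1/4$, this means $2\beta/(\beta+1)\le2\alpha$. For $1/4<\alpha<1$, it means $2\beta/(\beta+1)<3\alpha/(2\alpha+1)$, where the logarithm excludes equality. For $\alpha\ge1$, both rates are $n^{-1}\log n$. At $\alpha=1/4$, the cost of honesty is $n^{-1/2}$ up to logarithms, which decides every $\beta\ne1/3$. ∎

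**Proof of Corollary 4.2.** Apply Lemma B.1 with $m=n$. For $1/4<\alpha<1$, use case (ii) with $K=\lfloor k_*\rfloor$ and $\varepsilon=cK^{-\alpha}$. For $\alpha\ge1$, use case (i) with a power of two $K\asymp n^{1/(4\alpha)}$ and $\varepsilon^2=cn^{-1}\log n$. In both cases $\varepsilon^2\asymp h_\alpha$.

Let $\varphi$ be smooth, odd, nonzero, bounded by one and supported in $(-1/2,1/2)$. Put $\varphi_a(x)=\varphi(2Kx-a+1/2)$ and
$$f(x,y)=\frac12+\frac\varepsilon2\sum_{a,a'\in[K]}H_{aa'}\big\{\varphi_a(x)\varphi_{K+a'}(y)+\varphi_a(y)\varphi_{K+a'}(x)\big\}.$$
For small $c$, this graphon is admissible.

A uniform position gives its node a side of $1/2$, a label in $[K]$, a sign, and a weight $|\varphi|\in[0,1]$. If the weight is zero, choose the sign at random. These four variables are independent, and the label and sign are uniform.

The graph can thus be generated from the array (7), after drawing the sides and weights. For a left node $i$ and a right node $j$, keep entry $(i,j)$ with probability equal to the product of their weights. Use fresh fair coins for all remaining pairs. The same operation sends the null array to $\mathbb P_{\theta^0}$, so the total variation is at most $1/20$.

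Finally, $\|\theta-\theta^0\|^2$ equals $\varepsilon^2/4$ times the product of the sums of squared weights on the two sides. It is therefore $\gtrsim\varepsilon^2n^2$ with probability tending to one. The argument for (14) completes the proof. ∎

**Proof of Theorem 4.4.** (a) Reject when $\widehat F_k-\widehat F_{k_0}>2C_1p\psi_k$. Lemma 4.1 holds for both $k$ and $k_0$ with probability at least $1-\delta$. Under the null, $b_{k_0}(\theta)=0$, and the test accepts on this event. Under the alternative, $b_k(\theta)=0$, and $b_{k_0}(\theta)\ge r$ by (2). The statistic is then at least $r/2-2C_1p\psi_k$, so the test rejects if $r>8C_1p\psi_k$.

For $r>p^2n^2$ the alternative is empty. The lower bound follows from Lemma 4.3, because $\theta^0\in\Theta_{k_0}^*$.

(b) The standard deviation of $\langle\theta,W\rangle$ is at most $p^{3/2}n\lesssim p\psi_k$. Lemma 4.1 therefore gives $|\widehat F_k-\|\theta\|^2|\lesssim b+p\psi_k$ with probability at least $1-\delta$, where $k$ and $b$ are chosen as above. The zero estimator has error at most $p^2n^2$. This proves the upper bound.

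Each lower bound on $\Delta(\Theta,\{\theta^0\})$ in Theorems 4.2 and 4.3 came from a prior that is symmetric about $\theta^0$, has total variation at most $1/10$, and satisfies $\|\theta-\theta^0\|^2\ge r_1$ on its support. By symmetry, $\|\theta\|^2\ge\|\theta^0\|^2+r_1$ with prior probability at least $1/2$.

Suppose an estimator has error below $r_1/2$ with probability at least $1-\delta$. It then exceeds $\|\theta^0\|^2+r_1/2$ with probability at most $0.1$ under $\mathbb P_{\theta^0}$, and with probability at least $0.45$ under $\mathbb P_\pi$. This contradicts the total variation bound. ∎
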